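# LIMITS OF THE PENALTY UPDATE IN SUCCESSIVE LINEARIZATION METHODS FOR NONLINEAR SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow, Nagel and Fukushima proved global convergence of a successive linearization method with an automatic penalty update under two assumptions on its steps, and left open whether these can be weakened. We show that, for bounded iterates and under their constraint qualification, their conclusion holds unless the method freezes at an infeasible point. For convex problems with a compact feasible set, Lipschitz constraint gradients and a strictly feasible starting point, we give an explicit initial penalty parameter that prevents freezing. It is quadratic in the inverse Slater margin, whereas the usual exactness bound is linear, and it cannot be reduced by any constant factor. We also construct a convex problem with a global linear error bound, but no Slater point, on which the iterates converge to a nonoptimal point for every sufficiently large initial penalty parameter.

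**Key Words.** Nonlinear semidefinite programs, successive linearization method, penalty update, error bound, counterexamples.

## 1 Introduction

The subject of this paper is the nonlinear semidefinite program

$$\min_{X\in\mathcal S^{n\times n}} f(X)\quad\text{s.t.}\quad g(X)\le 0,\ X\succeq 0, \tag{1}$$

with continuously differentiable functions $f$ and $g=(g_1,\dots,g_m)$ on the space $\mathcal S^{n\times n}$ of symmetric matrices. Its KKT points are called *stationary*.

Kanzow, Nagel and Fukushima [5] solve (1) by minimizing regularized linearizations of the $\ell_1$-penalty function. If a step $\Delta^k$ violates the linearized constraints, they discard it and raise the penalty parameter $\alpha_k$. They prove that all accumulation points are stationary [5, Theorem 4.4] under the following assumptions, where $c_k$ is the regularization parameter.

- (A.1) The iterates are bounded.
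- (A.2) The sequence $\{c_k\Delta^k\}$ is bounded.
- (A.3) $\Delta^k\to0$.
- (A.4) The extended Mangasarian–Fromovitz condition holds at all accumulation points.

They close with the problem of weakening (A.2) and (A.3). (We refer throughout to the preprint [5] and have not compared it with the journal version [6].)

We settle this problem and show where the improvement ends.

1. Under (A.1) and (A.4), the conclusion of [5, Theorem 4.4] fails exactly when the method freezes at an infeasible point. Assumption (A.2) is redundant, and (A.3) can be replaced by $\liminf\|\Delta^k\|=0$, which is also necessary. A small change of the method removes both assumptions.

2. Consider a convex problem and a starting point $X^0\succeq0$ with $g_i(X^0)\le-\tau<0$ for all $i$ and optimality gap $\Gamma$. Let the feasible set lie within distance $R$ of $X^0$, and let $L$ be the sum of the Lipschitz constants of the constraint gradients. The penalty function is exact for parameters above $\Gamma/\tau$. The method succeeds if
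$$\alpha_0\ge\frac\Gamma\tau+\frac{LR^2\Gamma}{2\tau^2},$$
and this becomes false if the right-hand side is multiplied by any constant less than one. In our examples, no later choice of $\alpha_k$ and $c_k$ helps.

3. The constraint qualification in our results cannot be replaced by a global linear error bound, even for convex problems. We give an example where the method takes infinitely many steps from a nonoptimal feasible point and converges within distance $O(1/\alpha_0)$ of it.

The closest positive results are those of Auslender [1] and Bolte and Pauwels [2]. They also raise the penalty parameter by a constant when the linearized constraints are violated, but they always take the step and build the regularization from known Lipschitz constants. Our modified method borrows the idea of taking such steps. The steering rules of Byrd, Nocedal and Waltz [4] insist on linearized feasibility only when it is attainable inside a trust region. Convergence theorems for related updates, such as those in [3, 11], allow feasible limit points at which a constraint qualification fails. For a trust-region method with a steering-type update, our last example shows that this degeneracy can keep the iterates away from the solution of a convex problem whose penalty function is exact. The example uses the Maratos effect [7]. The best known failure caused by insisting on linearized constraints is the nonconvex example of Wächter and Biegler [10] for interior-point methods.

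Section 2 recalls the method and studies the iterations that raise the penalty parameter. Sections 3, 4 and 5 contain the three results above, and Section 6 has some final remarks.

We use the trace inner product and the Frobenius norm, and we write

$$v(X):=\sum_{i=1}^m\max\{0,g_i(X)\},\qquad \ell(X,\Delta):=\sum_{i=1}^m\max\{0,g_i(X)+\langle Dg_i(X),\Delta\rangle\},$$

$$p_\alpha:=f+\alpha v,\qquad \Phi_\alpha(X,\Delta):=f(X)+\langle Df(X),\Delta\rangle+\alpha\,\ell(X,\Delta).$$

The feasible set of (1) is $\mathcal F$, the optimal value is $f^*$, and the linearized feasible set is $P(X):=\{\Delta: X+\Delta\succeq0,\ \ell(X,\Delta)=0\}$.

## 2 Successive Linearization Method

The following method is Algorithm 4.1 of [5].

**Algorithm 2.1** *Fix $\alpha_0,\delta>0$, $0<\rho_1<\rho_2<1$, $0<\sigma_1<1<\sigma_2$, $0<c_{\min}\le c_0\le c_{\max}$ and $X^0\succeq0$. Iteration $k=0,1,\dots$ is as follows, where quantities that are not updated keep their values.*

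*(S.1) Compute the solution $\Delta^k$ of*
$$\min_\Delta\ \tfrac12c_k\|\Delta\|^2+\Phi_{\alpha_k}(X^k,\Delta)\quad\text{s.t.}\quad X^k+\Delta\succeq0. \tag{2}$$

*(S.2) If $\ell(X^k,\Delta^k)>0$, the iteration is **infeasible** and ends with $\alpha_{k+1}:=\alpha_k+\delta$ and $c_{k+1}:=\min\{c_k,c_{\max}\}$. Otherwise it is **feasible** and continues with (S.3).*

*(S.3) Stop if $\Delta^k=0$. Otherwise let*
$$\mathrm{pred}_k:=p_{\alpha_k}(X^k)-\Phi_{\alpha_k}(X^k,\Delta^k),\qquad r_k:=\frac{p_{\alpha_k}(X^k)-p_{\alpha_k}(X^k+\Delta^k)}{\mathrm{pred}_k}.$$
*If $r_k<\rho_1$, the iteration is **unsuccessful** and $c_{k+1}:=\sigma_2c_k$. Otherwise it is **successful**, $X^{k+1}:=X^k+\Delta^k$, and $c_{k+1}$ is the projection onto $[c_{\min},c_{\max}]$ of $c_k$ (if $r_k<\rho_2$) or of $\sigma_1c_k$ (if $r_k\ge\rho_2$).*

An infinite run *freezes at* $X$ if $X^k=X$ for all large $k$.

Omitting (S.2) gives the *fixed-parameter method*, for which we quote [5, Theorem 2.4, Lemma 3.3, Theorem 3.4]. If it stops, it does so at a stationary point of $\min\{p_\alpha(X):X\succeq0\}$. Otherwise it has infinitely many successful iterations, and all its accumulation points are stationary for that problem. Such a point is stationary for (1) if it lies in $\mathcal F$. In particular, Algorithm 2.1 can stop only at a stationary point of (1).

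We need three elementary facts. Comparing $\Delta^k$ with $0$ in (2), and using the Lipschitz continuity of $\Phi_\alpha(X,\cdot)$, we get in every iteration

$$\tfrac12c_k\|\Delta^k\|^2\le \mathrm{pred}_k\le\Big(\|Df(X^k)\|+\alpha_k\sum_i\|Dg_i(X^k)\|\Big)\|\Delta^k\|. \tag{3}$$

Next, $c_k\ge c_{\min}$ always holds. If $c_k>c_{\max}$, then iteration $k-1$ was unsuccessful, and

$$X^{k-1}=X^k,\quad \alpha_{k-1}=\alpha_k,\quad c_{k-1}=c_k/\sigma_2,\quad \|\Delta^{k-1}\|\ge\|\Delta^k\|. \tag{4}$$

The last relation follows by inserting each solution into the other subproblem and adding the two inequalities. Finally, given $X^*$ and $\varepsilon>0$, continuous differentiability yields

$$|p_\alpha(X+\Delta)-\Phi_\alpha(X,\Delta)|\le\varepsilon\alpha\|\Delta\| \tag{5}$$

for all $\alpha\ge1$, all $X$ near $X^*$ and all $\Delta$ near $0$.

We call $X^*\succeq0$ *regular* if there is $Z\succeq0$ such that $\langle Dg_i(X^*),Z-X^*\rangle<0$ whenever $g_i(X^*)\ge0$. By [9, Theorem 21.1], this fails exactly when some nontrivial nonnegative combination $U$ of these gradients satisfies $U\succeq0$ and $\langle U,X^*\rangle=0$. Regularity is therefore the condition in (A.4).

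If $X^*$ is regular and feasible, we can move $Z$ towards $X^*$ to obtain

$$g_i(X^*)+\langle Dg_i(X^*),Z-X^*\rangle<0\qquad(i=1,\dots,m). \tag{6}$$

If $X^*$ is regular and infeasible, there are $\kappa>0$ and $\bar t\in(0,1]$ such that

$$\ell(X,t(Z-X))\le v(X)-\kappa t\qquad\text{for } X\text{ near }X^*,\ t\in[0,\bar t]. \tag{7}$$

Indeed, no term of $\ell$ increases for small $t$, and a term with $g_i(X^*)>0$ decreases at a uniform rate.

The first lemma says that a large penalty parameter is raised only directly after a rejected step.

**Lemma 2.2** *Let $X^*,Z\succeq0$ satisfy (6). There are a neighbourhood $N$ of $X^*$ and $\gamma,\bar\alpha>0$, independent of $X^0$ and $\alpha_0$, such that every infeasible iteration $k$ with $X^k\in N$ and $\alpha_k\ge\bar\alpha$ satisfies*
$$c_k>c_{\max}\qquad\text{and}\qquad c_{k-1}\|\Delta^{k-1}\|\ge\gamma\alpha_k .$$

**Proof.** Choose $N$ and $\tau,M>0$ such that $g_i(X)+\langle Dg_i(X),Z-X\rangle\le-\tau$, $\|Df(X)\|\le M$ and $\|Z-X\|\le M$ on $N$. We drop the index $k$.

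The segment from $\Delta$ to $Z-X$ is feasible for (2). Since $\ell(X,\Delta)>0$, the derivative of $\ell(X,\cdot)$ at $\Delta$ in the direction $Z-X-\Delta$ is at most $-\tau$. Optimality of $\Delta$ gives
$$\alpha\tau\le\langle Df(X)+c\Delta,\,Z-X-\Delta\rangle\le M^2+M(1+c)\|\Delta\|-c\|\Delta\|^2 .$$
The right-hand side is at most $M^2+M^2(1+c)^2/(4c)$, which is bounded on $[c_{\min},c_{\max}]$. Hence $c>c_{\max}$ for large $\alpha$. It is also at most $M^2+M^2/(4c_{\min})+Mc\|\Delta\|$, so $c\|\Delta\|\ge\alpha\tau/(2M)$ for large $\alpha$. By (4), we can take $\gamma:=\tau/(2M\sigma_2)$. □

Near a regular feasible point, such a rejection is impossible.

**Lemma 2.3** *Let $X^*\in\mathcal F$ be regular. There are a neighbourhood $N$ of $X^*$ and $\bar\alpha$, independent of $X^0$ and $\alpha_0$, such that every iteration with $X^k\in N$ and $\alpha_k\ge\bar\alpha$ is feasible.*

**Proof.** Take $N,\gamma,\bar\alpha,M$ as above, with $\bar\alpha\ge\max\{1,4M/\gamma\}$, and suppose that iteration $k$ is infeasible. By Lemma 2.2, (3) and (4),
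$$\tfrac12\gamma\alpha_k\|\Delta^{k-1}\|\le \mathrm{pred}_{k-1}\le\alpha_kv(X^k)+M\|\Delta^{k-1}\|.$$
Thus $\|\Delta^{k-1}\|\le4v(X^k)/\gamma$. Since $v(X^*)=0$, we can shrink $N$ so that (5) applies to this step with $\varepsilon=(1-\rho_1)\gamma/2$. Then $r_{k-1}\ge\rho_1$, although iteration $k-1$ was unsuccessful. □

The same idea locates the points at which a run can freeze.

**Lemma 2.4** *If a run freezes at $X$, then $\alpha_k\to\infty$. If, in addition, (6) holds at $X^*=X$ for some $Z\succeq0$, then the element $\Delta^\circ$ of least norm in $P(X)$ satisfies*
$$v(X+\Delta^\circ)\ge(1-\rho_1)\,v(X)>0 .$$

**Proof.** If there were only finitely many infeasible iterations, the run would end in an infinite run of the fixed-parameter method, which cannot freeze. So $\alpha_k\to\infty$.

Lemma 2.2 now gives infinitely many unsuccessful iterations $j$ with $c_j\|\Delta^j\|\ge\gamma\alpha_j$. They are feasible, so $\Delta^j$ is the projection of $-Df(X)/c_j$ onto $P(X)$. Hence $\|\Delta^j-\Delta^\circ\|\le\|Df(X)\|/c_j$ and
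$$\gamma\alpha_j\le c_j\|\Delta^\circ\|+\|Df(X)\|.$$
It follows that $\Delta^\circ\ne0$, so $v(X)>0$, and that $c_j\to\infty$ and $\Delta^j\to\Delta^\circ$. Therefore $r_j\to1-v(X+\Delta^\circ)/v(X)$. Since $r_j<\rho_1$, the claim follows. □

## 3 Convergence Analysis

In this section all runs are infinite. We begin with bounded penalty parameters.

**Lemma 3.1** *If $\{\alpha_k\}$ is bounded, then infinitely many iterations are successful and every accumulation point is stationary for (1). If an accumulation point exists, the successful steps tend to zero.*

**Proof.** The run ends in a run of the fixed-parameter method, with some parameter $\alpha$, whose successful iterations are feasible. So infinitely many iterations are successful. An accumulation point $X^*$ is stationary for the penalized problem and is a limit of iterates $X^k$ with $k$ successful. The values $p_\alpha(X^k)$ eventually decrease to $p_\alpha(X^*)$. By (3), the successful steps therefore tend to zero. Now $\ell(X^k,\Delta^k)=0$ gives $v(X^*)=0$. □

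We can now list all possible outcomes, without any constraint qualification.

**Theorem 3.2** *Let Algorithm 2.1 generate a bounded sequence $\{X^k\}$. Then exactly one of the following holds.*

*(a) $\{\alpha_k\}$ is bounded, and every accumulation point is stationary for (1).*

*(b) $\alpha_k\to\infty$, and the run freezes at a point that is infeasible or not regular.*

*(c) $\alpha_k\to\infty$, infinitely many iterations are successful, all accumulation points are feasible, and at least one of them is not regular.*

**Proof.** By Lemmas 2.3, 2.4 and 3.1, it remains to consider a run with $\alpha_k\to\infty$ and infinitely many successful iterations. As is customary (cf. [2]), we scale the penalty function and put
$$W_k:=v(X^k)+\frac{f(X^k)-\inf_jf(X^j)}{\alpha_k}. \tag{8}$$
This sequence is nonnegative and nonincreasing, and $\{v(X^k)\}$ has the same limit. In a successful iteration,
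$$W_k-W_{k+1}\ge\rho_1\frac{\mathrm{pred}_k}{\alpha_k}=\rho_1\Big(v(X^k)-\frac{\langle Df(X^k),X^{k+1}-X^k\rangle}{\alpha_k}\Big).$$
The inner products are bounded, so the common limit is zero. Hence all accumulation points are feasible. By Lemma 2.3, an accumulation point of the iterates at infeasible iterations cannot be regular. □

This answers the question from [5].

**Corollary 3.3** *Under (A.1) and (A.4), the following are equivalent:*

*(i) every accumulation point is stationary for (1);*

*(ii) $\{\alpha_k\}$ is bounded;*

*(iii) infinitely many iterations are successful;*

*(iv) $\liminf_{k\to\infty}\|\Delta^k\|=0$.*

*If they fail, the run freezes at an infeasible point.*

**Proof.** Case (c) of Theorem 3.2 is excluded. In case (a), all four statements hold by Lemma 3.1. In case (b), the run freezes at a regular infeasible point $X$, so (i)–(iii) fail.

It remains to refute (iv) in this case. Since $\ell(X,0)>0$, the steps of feasible iterations at $X$ are bounded away from zero. By (3), $c_k/\alpha_k$ is bounded on these iterations. By (4), $c_k/\alpha_k\le C$ then holds for all $k$ and some $C$. Suppose that $\Delta^k\to0$ on a subsequence. Compare $\Delta^k$ with $t(Z-X)$ in (2), divide by $\alpha_k$ and pass to the limit. By (7),
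$$v(X)\le v(X)-\kappa t+\tfrac12Ct^2\|Z-X\|^2\qquad(0\le t\le\bar t),$$
which is false for small $t>0$. □

Thus (A.2) can be deleted from [5, Theorem 4.4]. Assumption (A.3) cannot simply be deleted, even if (A.2) is kept. Take $n=1$, $f=0$, $g(x)=1-2e^{-x}$ and $X^0=2$. Every $x\ge0$ is regular, but $P(2)$ is empty because $6e^{-2}<1$. So every iteration is infeasible, with $c_k=c_0$ and $\Delta^k\in[-2,0]$.

Both assumptions become unnecessary if infeasible steps may be accepted.

**Theorem 3.4** *Modify Algorithm 2.1 as follows: an infeasible iteration with $\Delta^k\ne0$ skips the updates in (S.2) and performs (S.3), and it raises $\alpha_k$ by $\delta$ only if it is successful. Under (A.1) and (A.4), the penalty parameters of this method are bounded, and every accumulation point is stationary for (1).*

**Proof.** Relations (3) and (4) and the proofs of Lemmas 2.2, 2.3 and 3.1 remain valid. So it suffices to show that the set $K$ of iterations that raise $\alpha_k$ is finite.

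Suppose it is not. Each $k\in K$ is successful or has $\Delta^k=0$. Since (8) is still nonincreasing, $\mathrm{pred}_k/\alpha_k\to0$ on $K$. Pass to a subsequence of $K$ with $X^k\to X^*$. By Lemma 2.3, $X^*$ is infeasible. Let $M$ bound $\|Z-X\|$ near $X^*$. Inserting $t(Z-X^j)$ into (2) and using (7), we obtain
$$\mathrm{pred}_j\ge\tfrac12\alpha_j\kappa t-\tfrac12c_jM^2t^2\qquad(0\le t\le\bar t)$$
whenever $X^j$ is near $X^*$ and $\alpha_j$ is large.

For $j=k$, this forces $c_k/\alpha_k\to\infty$, so (4) applies. For $j=k-1$ and $t=\alpha_j\kappa/(2c_jM^2)$, it gives $\mathrm{pred}_j\ge\kappa^2\alpha_j^2/(8M^2c_j)$. By (3), $\|\Delta^j\|=O(\alpha_j/c_j)\to0$. Hence $\mathrm{pred}_j/(\alpha_j\|\Delta^j\|)$ is bounded away from zero, and (5) yields $r_j\to1$. This contradicts the failure of iteration $j$. □

## 4 The Initial Penalty Parameter

We return to the unmodified Algorithm 2.1 and look for assumptions that involve only the problem and the initial data. For a feasible starting point, a large $\alpha_0$ suffices.

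**Proposition 4.1** *Suppose that all feasible points are regular, that $\{X\succeq0:v(X)\le\bar v\}$ is bounded for some $\bar v>0$, and that some $p_\alpha$ is bounded below on the semidefinite cone. If $\alpha_0$ is sufficiently large, then no run with $X^0\in\mathcal F$ has an infeasible iteration.*

**Proof.** By Lemma 2.3 and compactness, there are $\varepsilon>0$ and $\bar\alpha$ such that all iterations with $v(X^k)\le\varepsilon$ and $\alpha_k\ge\bar\alpha$ are feasible. Up to and including the first infeasible iteration, we have $p_{\alpha_0}(X^k)\le f(X^0)$, and so
$$(\alpha_0-\alpha)\,v(X^k)\le\max_{\mathcal F}f-\inf_{X\succeq0}p_\alpha(X).$$
For large $\alpha_0$, such an iteration therefore cannot exist. □

For convex problems we can determine how large $\alpha_0$ must be. The next lemma does not depend on how the steps are computed.

**Lemma 4.2** *Let $f$ be convex, with $f\ge f^*-\Lambda v$ on the semidefinite cone for some $\Lambda\ge0$. Let $X^0\in\mathcal F$, $\Gamma:=f(X^0)-f^*$ and $\alpha_0>(1-\rho_1)\Lambda$. Suppose that $\{\alpha_k\}$ is nondecreasing and that the iterates change only by steps $\Delta^k\in P(X^k)$ with $\mathrm{pred}_k>0$ and $r_k\ge\rho_1$. Then each such step satisfies*
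$$\alpha_kv(X^{k+1})\le(1-\rho_1)\big(\alpha_kv(X^k)+f(X^k)-f(X^{k+1})\big), \tag{9}$$
*and all iterates satisfy*
$$v(X^k)\le\frac{(1-\rho_1)\Gamma}{\alpha_0-(1-\rho_1)\Lambda}.$$

**Proof.** Convexity gives $\mathrm{pred}_k\ge\alpha_kv(X^k)+f(X^k)-f(X^{k+1})$, so (9) follows from $r_k\ge\rho_1$.

Fix $k$, and let $\varphi:=\min_{j\le k}f(X^j)$ and $V:=\max_{j\le k}v(X^j)$. By (9), the numbers $v(X^j)+(1-\rho_1)(f(X^j)-\varphi)/\alpha_j$ are nonincreasing for $j\le k$. Hence
$$\alpha_0V\le(1-\rho_1)(f(X^0)-\varphi)\le(1-\rho_1)(\Gamma+\Lambda V).$$
Solving for $V$ completes the proof. □

We consider the following class of problems and starting points.

(C) The functions $f$ and $g_i$ are convex, $Dg_i$ is Lipschitz continuous with constant $L_i$, and $L:=\sum_iL_i$. The point $X^0\succeq0$ satisfies $g_i(X^0)\le-\tau<0$ for all $i$, and $\|X-X^0\|\le R$ for all $X\in\mathcal F$.

With $\Gamma:=f(X^0)-f^*$, put
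$$\alpha^*:=\frac\Gamma\tau+\frac{LR^2\Gamma}{2\tau^2}. \tag{10}$$

We recall Robinson's argument [8]. For $X\succeq0$, the point $Y:=(\tau X+v(X)X^0)/(\tau+v(X))$ is feasible, and $X-Y=(v(X)/\tau)(Y-X^0)$. Using also $f^*\le f(Y)$ and the convexity of $f$, we obtain
$$\operatorname{dist}(X,\mathcal F)\le\frac R\tau\,v(X),\qquad f(X)\ge f^*-\frac\Gamma\tau\,v(X). \tag{11}$$
For $\alpha>\Gamma/\tau$, the function $p_\alpha$ therefore has bounded level sets on the cone, and its minimizers there are the solutions of (1). So the fixed-parameter method solves (1) for every such $\alpha$. For Algorithm 2.1 we have the following guarantee.

**Theorem 4.3** *Assume (C) and $\alpha_0\ge\alpha^*$. Then Algorithm 2.1 either stops at a solution of (1), or $\{X^k\}$ and $\{\alpha_k\}$ are bounded and every accumulation point solves (1).*

**Proof.** Lemma 4.2 with $\Lambda=\Gamma/\tau$ shows that $\{v(X^k)\}$ is bounded and that
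$$\frac{LR^2}{2\tau^2}\,v(X^k)<1-\rho_1\qquad\text{for all }k.$$
By (11), the iterates are bounded. By convexity, (6) holds at every point of the cone with $Z=X^0$, so all these points are regular. In view of Theorem 3.2, we only have to exclude freezing at an infeasible iterate $X$.

By convexity, $\mathcal F-X\subseteq P(X)$. So the element $\Delta^\circ$ of least norm in $P(X)$ satisfies $\|\Delta^\circ\|\le Rv(X)/\tau$. Consequently,
$$v(X+\Delta^\circ)\le\tfrac12L\|\Delta^\circ\|^2\le\frac{LR^2}{2\tau^2}\,v(X)^2<(1-\rho_1)\,v(X),$$
and Lemma 2.4 excludes freezing at $X$. □

We now show that the bound (10) is sharp, including its constant.

**Theorem 4.4** *Fix any values of the scalar parameters of Algorithm 2.1, including $\alpha_0$ and $c_0$, and let $\varepsilon\in(0,1)$. There are a problem with $n=2$, a linear objective and three convex quadratic constraints, and a point $X^0\succ0$, such that (C) holds,*
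$$\alpha_0\ge(1-\varepsilon)\,\alpha^*,\qquad \alpha_0\ge\frac1\varepsilon\cdot\frac\Gamma\tau,$$
*and Algorithm 2.1 freezes at the infeasible point $X^1$. It also freezes for all starting points near $X^0$, and for every other choice of $\alpha_k,c_k>0$ for $k\ge1$.*

**Proof.** Choose $\eta\in(0,\frac12)$ with $(1+\eta)^{-5}>1-\varepsilon$. Let $\tau\in(0,1)$ be small, and put $w:=(1+\eta)(1-\rho_1)\tau^2$. With $x:=X_{11}-3$ and $y:=X_{22}-3$, define $X^0:=3I$ and
$$\begin{aligned}
f(X)&:=-c_0(x+\eta y), & g_1(X)&:=\tau(x-1)+w(2x^2-x),\\
g_2(X)&:=(x-1)^2+\frac{2y}\eta-2,\qquad & g_3(X)&:=\tau\Big(\frac{\|X-3I\|^2}{(1+\eta)^2}-1\Big).
\end{aligned}$$
Multiplying $g$ by a positive constant and dividing the penalty parameters by it changes neither the iterates nor the two asserted inequalities. We may therefore assume that
$$\alpha_0=\frac{c_0}{(1+\eta)\tau^2}.$$

*The constants.* Condition (C) holds with margin $\tau$, $R=1+\eta$ and $L=2+4w+2\tau/(1+\eta)^2$. Moreover, $0<\Gamma\le c_0(1+\eta)^2$. As $\tau\to0$, we get $\liminf\alpha_0/\alpha^*\ge(1+\eta)^{-5}$ and $\alpha_0\tau/\Gamma\to\infty$. So both inequalities hold for small $\tau$.

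Put $b:=w/(\tau+3w)$. Then $b^2/w\to(1+\eta)(1-\rho_1)$, and we fix $\tau$ so small that also $b^2>(1-\rho_1)w$.

*The first iteration.* At the step $-Df/c_0=\operatorname{diag}(1,\eta)$, the three linearized constraints have the values $-w$, $-1$ and $-\tau$. This step therefore solves (2), and the iteration is feasible. At $\hat X:=3I+\operatorname{diag}(1,\eta)$ we have $g_1=w$, $g_2=0$ and $g_3<0$. Hence
$$r_0=1-\frac{\alpha_0w}{c_0(1+\eta^2)}=1-\frac{1-\rho_1}{1+\eta^2}>\rho_1 .$$
Thus $X^1=\hat X$. By continuity, the same step is computed and accepted at all nearby starting points.

*The later iterations.* It remains to show that, at all $X$ near $\hat X$, every feasible iteration is unsuccessful, whatever $\alpha,c>0$ are.

The matrices $Dg_1(X)$ and $Dg_2(X)$ are diagonal. At $\hat X$ they equal $\operatorname{diag}(\tau+3w,0)$ and $\operatorname{diag}(0,2/\eta)$. Let $E(X)$ be the diagonal step at which the linearizations of $g_1$ and $g_2$ vanish. It depends continuously on $X$, and $E(\hat X)=\operatorname{diag}(-b,0)$. For $X$ near $\hat X$, this step satisfies the remaining constraints of $P(X)$ strictly, and $-Df$ is a positive combination of $Dg_1(X)$ and $Dg_2(X)$. So $E(X)$ minimizes $\langle Df,\cdot\rangle$ over $P(X)$.

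The step $\Delta$ of a feasible iteration minimizes $\frac12c\|\Delta\|^2+\langle Df,\Delta\rangle$ over $P(X)$. Together with the first linearized constraint, this gives
$$\langle Df,\Delta\rangle\ge\langle Df,E(X)\rangle>0,\qquad\|\Delta\|\le\|E(X)\|,\qquad\Delta_{11}\le E(X)_{11}.$$
As $X\to\hat X$, we have $\|E(X)\|\to b$ and $E(X)_{11}\to-b$. Hence $\Delta\to E(\hat X)$, uniformly in $\alpha$ and $c$.

Since $f$ is linear and $0<\mathrm{pred}<\alpha v(X)$, the ratio satisfies
$$r=1-\frac{\alpha v(X+\Delta)}{\mathrm{pred}}\le1-\frac{v(X+\Delta)}{v(X)}.$$
Now $v(\hat X)=w$ and $v(\hat X+E(\hat X))\ge g_2(\hat X+E(\hat X))=b^2$. So the right-hand side tends uniformly to a limit that is at most $1-b^2/w<\rho_1$. □

## 5 Failure under an Error Bound

A linear error bound for the constraints makes the penalty function exact for every Lipschitz continuous objective. One might therefore hope that it can replace regularity, at least when freezing does not occur. We show that it cannot.

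Identify $\mathcal S^{2\times2}$ isometrically with $\mathbb R^3$ through $y=(X_{11}-3,\,X_{22}-3)$ and $z=\sqrt2X_{12}$. Points with $\|(y,z)\|<3$ are positive definite. With $h(y):=\|y\|^2-1$, consider the convex problem

$$\min\ -y_1-z\quad\text{s.t.}\quad h(y)\le0,\quad -z\le0,\quad z+\max\{0,h(y)\}^2\le0,\quad z^2\le0,\quad X\succeq0. \tag{12}$$

Its data have locally Lipschitz gradients. The feasible set is the disc $\{\|y\|\le1,\ z=0\}$, and the unique solution is $y=e:=(1,0)$, $z=0$. There is no Slater point, but

$$\operatorname{dist}(X,\mathcal F)\le\max\{0,\|y\|-1\}+|z|\le v(X)\qquad\text{for all }X. \tag{13}$$

Hence $f\ge f^*-\sqrt2\,v$, and the fixed-parameter method solves (12) for every $\alpha>\sqrt2$.

We start at the feasible point $X^0$ with $y^0=(\frac45,\frac35)$ and $z=0$. The constraint $z^2\le0$ will drive up the penalty parameter, and the curvature of the circle will then force the accepted steps to have a small finite total length. Let
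$$\Omega:=\big\{(y,z):\ \|y-y^0\|\le\tfrac1{10},\ \ 0\le h(y)\le\tfrac1{16},\ \ 0\le z\le\tfrac1{16}\big\}.$$
We write $e_y$ for the projection of $e$ onto $y^\perp$. It is nonzero on $\Omega$.

**Lemma 5.1** *Let $X=(y,z)\in\Omega$, $h:=h(y)$ and $c>0$. The minimizer of $\frac12c\|\Delta\|^2+\langle Df,\Delta\rangle$ subject only to $\ell(X,\Delta)=0$ is $\Delta=(d,\,z^+-z)$, where*
$$d=-\frac{h\,y}{2\|y\|^2}+\frac{e_y}c,\qquad z^+=\begin{cases}\min\{z/2,\,h^2\}&\text{if }z>0,\\ \min\{1/c,\,h^2\}&\text{if }z=0.\end{cases} \tag{14}$$
*It satisfies $h(y+d)=\|d\|^2>0$. If $0<z<2h^2$, $X+\Delta\succ0$, and $\Delta$ solves (2) with parameters $c$ and $\alpha$, then $\alpha\ge1/(2z)$.*

**Proof.** At (14), the four linearized constraints have the values $0$, $-z^+$, $z^+-h^2$ and $z(2z^+-z)$. These are nonpositive, and the first one gives $h(y+d)=\|d\|^2$. With $\lambda_2=0$, stationarity of the Lagrangian reads
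$$\lambda_1+2h\lambda_3=\frac{2y_1+ch}{4(1+h)},\qquad \lambda_3+2z\lambda_4=\mu:=1+c(z-z^+).$$
Note that $0\le\mu\le1+cz$. We choose

- $(\lambda_3,\lambda_4)=(\mu,0)$ if $z^+=h^2$;
- $(\lambda_3,\lambda_4)=(0,\mu/(2z))$ if $z^+<h^2$ and $z>0$;
- $(\lambda_3,\lambda_4)=(0,0)$ otherwise, in which case $\mu=0$.

Complementarity holds in each case, and
$$\lambda_1\ge\tfrac4{17}(1+ch)-2h(1+cz)\ge\big(\tfrac4{17}-\tfrac18\big)(1+ch)>0 .$$
This proves (14).

If $0<z<2h^2$, then $z^+=z/2$ and the second and third linearized constraints are inactive. The derivative of the objective of (2) in the direction of increasing $z^+$ is then $-1-cz/2+2z\alpha$. It must be nonnegative, which gives the last claim. □

**Theorem 5.2** *Apply Algorithm 2.1 to (12) from $X^0$, with any parameters satisfying $\alpha_0\ge600/\rho_1$. Then infinitely many iterations are successful, and $\{X^k\}$ converges to a feasible point $X^*$ with*
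$$\|X^*-X^0\|\le\frac{60}{\rho_1\alpha_0}\le\frac1{10}.$$
*In particular, $f(X^*)\ge f^*+\frac1{10}$, and $X^*$ is not stationary.*

**Proof.** *Step 1: the accepted steps have small total length.* Lemma 4.2, with $\Gamma=\frac15$ and $\Lambda=\sqrt2$, gives
$$v(X^k)\le\frac{1-\rho_1}{\alpha_0}\le\frac1{600}\qquad\text{for all }k. \tag{15}$$
By (13), all iterates are positive definite. So the cone constraint is inactive at every successful step, and a successful step from a point of $\Omega$ has the form (14).

Let $(y^j,z_j)$ be the iterate after $j$ successful iterations, and let $a_j$ be the penalty parameter of the next successful iteration. Put $h_j:=h(y^j)$ and $s_j:=v(y^j,z_j)^{1/2}$. Suppose that the points with $j<J$ lie in $\Omega$ and that the point with index $J$ exists. All indices below are at most $J$.

By Lemma 5.1, we have $z_j\ge0$ and $\|y^{j+1}-y^j\|=h_{j+1}^{1/2}\le s_{j+1}$. Since also $z_{j+1}\le s_{j+1}$, the objective decreases by at most $2s_{j+1}$ in this step. With $q:=\sqrt{1-\rho_1}$, inequality (9) yields $s_{j+1}^2\le q^2s_j^2+2s_{j+1}/a_j$. Therefore
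$$s_{j+1}\le qs_j+\frac2{a_j}. \tag{16}$$
In particular, $s_1\le2/\alpha_0$.

Lemma 5.1 also shows that $h_j>0$ for $j\ge1$, that $z_1=0$ and $0<z_2\le h_1^2\le s_1^4$, and that $0<z_{j+1}\le z_j/2$ for $j\ge2$. Hence the numbers $b_j:=2z_j^{1/4}$ satisfy
$$\sum_{j\ge2}b_j\le\frac{4}{\alpha_0(1-2^{-1/4})}\le\frac{26}{\alpha_0}.$$

Call an index $j\ge2$ *binding* if $z_j<2h_j^2$. There are three cases.

- If $j$ is not binding, then $s_j^2=h_j+h_j^2+z_j+z_j^2\le4\sqrt{z_j}$, so $s_j\le b_j$.
- If $j$ is the first binding index, then $s_j\le qs_{j-1}+2/\alpha_0$ by (16).
- If $j$ is binding and $i$ is the preceding binding index, then $a_{j-1}\ge a_i\ge1/(2z_i)$ by Lemma 5.1. Hence $s_j\le qs_{j-1}+4z_i\le qs_{j-1}+b_i$.

Each $b_i$ occurs at most once in these bounds. So $S:=\sum_{j=1}^Js_j$ satisfies $S\le qS+(2+2+26)/\alpha_0$. Since $1-q\ge\rho_1/2$, we obtain
$$\sum_{j<J}\|y^{j+1}-y^j\|\le S\le\frac{60}{\rho_1\alpha_0}\le\frac1{10}. \tag{17}$$
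Together with (15), this shows that $(y^J,z_J)\in\Omega$. By induction, all iterates lie in $\Omega$ and (17) always holds.

*Step 2: infinitely many iterations are successful.* The method cannot stop, because $\Omega$ contains no solution of the convex problem (12). Suppose that it freezes at $X=(y,z)$. Then $\alpha_k\to\infty$ by Lemma 2.4. For large $c$, the step (14) has norm less than one, so it is also the minimizer over $P(X)$. We claim that $c_k$ is bounded on the infeasible iterations.

If $X=X^0$, the multipliers in the proof of Lemma 5.1 are $(\frac25,0,1,0)$ for all $c$. They are smaller than $\alpha_k$. So for large $c_k$, the step (14) solves (2) and the iteration is feasible.

If $X\ne X^0$, then $h:=h(y)>0$. For large $c$, the step (14) has $\|d\|^2\le h^2$ and $z^+\le h^2$, so $v(X+\Delta)\le4v(X)^2$. By (15), $4v(X)<1-\rho_1$. Hence every feasible iteration with sufficiently large $c_k$ and $\alpha_k$ is successful. Since the run is frozen, (4) shows that $\{c_k\}$ is bounded. This proves the claim.

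At $X$, the parameter $c$ changes only to $\sigma_2c$ or to $\min\{c,c_{\max}\}$. So the infeasible iterations use only finitely many values of $c$. For each of them, the problem of minimizing $\frac12c\|\Delta\|^2+\langle Df,\Delta\rangle$ over $P(X)$ has Lagrange multipliers for its four affine constraints. This follows from [9, Theorem 28.2], because $X^0-X\in P(X)$ and $X^0\succ0$. Once $\alpha_k$ exceeds all these multipliers, iterations with these values of $c$ are feasible. This contradicts $\alpha_k\to\infty$.

Finally, (17) shows that $\{y^j\}$ converges and that $s_j\to0$, and we have seen that $z_j\to0$. The limit has the stated properties. □

Step 1 does not use the particular updates of $c_k$ and $\alpha_k$, except that $\alpha_k$ never decreases. The failure also persists if linearized feasibility is demanded only when it is attainable inside a trust region, as in the steering rules of [4].

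**Corollary 5.3** *Let $\beta\in(0,1)$. Apply to (12), from $X^0$, any method with the following properties.*

*(a) The step $\Delta^k$ minimizes $\Phi_{\alpha_k}(X^k,\cdot)$ subject to $X^k+\Delta\succeq0$ and $\|\Delta\|\le t_k$, where $t_0>0$.*

*(b) The sequence $\{\alpha_k\}$ is nondecreasing, and $\ell(X^k,\Delta^k)=0$ whenever $P(X^k)$ has an element of norm at most $t_k$.*

*(c) If $r_k\ge\rho_1$, the step is accepted and $t_{k+1}\ge t_k$. Otherwise it is rejected and $t_{k+1}\ge\beta t_k$.*

*If $\alpha_0\ge\max\{600/\rho_1,\,8/\beta^2\}$, then all iterates lie in $\Omega$, so no accumulation point solves (12).*

**Proof.** We show by induction that $X^k\in\Omega$ and $t_k\ge v(X^k)$. This is clear for $k=0$. Suppose that it holds up to $k$.

By (13) and convexity, the step to the nearest feasible point lies in $P(X^k)$ and in the trust region. Hence $\ell(X^k,\Delta^k)=0$ and
$$\mathrm{pred}_k\ge(\alpha_k-\sqrt2)\,v(X^k)\ge\tfrac12\alpha_kv(X^k).$$
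Also $\mathrm{pred}_k>0$, since $\Phi_{\alpha_k}(X^k,\cdot)$ decreases everywhere in the direction $(e_y,0)$. By Lemma 4.2, (15) holds up to $k+1$.

If the step is accepted or $t_k\le1$, the cone constraint is inactive. Then $\Delta^k$ solves (2), with $c$ the multiplier of the constraint $\frac12\|\Delta\|^2\le\frac12t_k^2$. The direction $(e_y,0)$ shows that $c>0$. So Lemma 5.1 and Step 1 above apply, and $X^{k+1}\in\Omega$ in all cases.

If $t_k>1$, then $t_{k+1}\ge\beta\ge v(X^{k+1})$. Now let $t_k\le1$. By (14),
$$v(X^k+\Delta^k)\le2t_k^2+2v(X^k)^2\le4t_k^2.$$
If the step is accepted, this and (15) give $v(X^{k+1})\le(4t_k^2/600)^{1/2}\le t_{k+1}$. If it is rejected, then $\alpha_kv(X^k+\Delta^k)>(1-\rho_1)\,\mathrm{pred}_k$. With (15), we get
$$t_k^2>\tfrac18(1-\rho_1)\,v(X^k)\ge v(X^k)^2/\beta^2 ,$$
and again $t_{k+1}\ge v(X^{k+1})$. □

## 6 Final Remarks

Under (A.1) and (A.4), the step assumptions of [5] serve only to exclude freezing at an infeasible point. On the convex class (C), preventing this requires, in the worst case, an initial penalty parameter of the size (10). Without regularity, a global linear error bound does not prevent convergence to a nonoptimal point. In the examples of Theorems 4.4 and 5.2, the fixed-parameter method with the same $\alpha_0$ solves the problem, so the failures are caused by step (S.2).

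Corollary 5.3 concerns linear models and Frobenius-norm trust regions. We have not treated other norms, quadratic models or second-order corrections. We also do not know the weakest constraint qualification under which Proposition 4.1 remains true.
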